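\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{A Depth Hierarchy for Neural Networks\\ with Small Spectral Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

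\begin{document}
\maketitle

\begin{abstract}
Vardi and Shamir showed that for bounded targets and regular distributions, separating depth $k\geq4$ from a larger constant depth would settle open problems in circuit complexity, even if the individual weights are bounded. We show that all constant depths can be separated once the weights are measured by $\Lambda$, the product of the spectral norms of the layers. For every $k\geq2$ and $\epsilon>0$, we construct a regular distribution on the unit ball of $\R^d$ and a ReLU network of depth $k+1$, polynomial width and $\Lambda=O(1)$. No ReLU network of depth $k$ and $\Lambda\leq d^{3/4-\epsilon}$, whatever its width, approximates it noticeably better than the zero function. The result is unconditional. Its exponent is optimal for every $k\geq3$, since we also show that every $1$-Lipschitz function on the ball can be approximated at depth $3$ with $\Lambda=O(d^{3/4})$. For arbitrary $1$-Lipschitz activations, both statements hold with $1/2$ in place of $3/4$.
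\end{abstract}

\section{Introduction}

A basic question on the {\em expressive power} of neural networks is whether each additional layer lets them represent new functions efficiently. For the step from depth $2$ to depth $3$, a positive answer was given by \cite{eldan} and \cite{daniely}. For higher constant depths, \cite{vardi} found an obstacle. Suppose that the target, the support of the distribution and its conditional densities are polynomially bounded. Then a superpolynomial separation in size between depth $k\geq4$ and a larger constant depth implies a separation for threshold circuits, and for $k\geq6$ it meets the natural-proof barrier of \cite{rudich}. The recent depth hierarchy of \cite{safran} avoids this obstacle by placing the inputs at an exponential distance from the origin.

One may hope that lower bounds become easier for networks with {\em small weights}. \cite{vardi} showed that bounding the individual weights does not help: a bound of this kind can always be met by using more neurons and a constant factor more layers. However, a wide layer with small entries can still amplify its input enormously. The standard way to control amplification is through the spectral norms of the weight matrices $W_1,\ldots,W_k$ of the network $N$, and specifically through
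\[
\Lambda(N)=\norm{W_1}\cdot\norm{W_2}\cdots\norm{W_k}~.
\]
This product is the usual certificate for the Lipschitz constant of $N$. It is the quantity constrained by spectral normalization and by Parseval networks (\cite{miyato,cisse}), and a central factor in margin-based generalization bounds (\cite{bartlett}). We ask whether depth matters when $\Lambda$ is limited and the width is not.

\subsection*{Main Result 1: Separation Between All Adjacent Depths}

For every constant $k\geq2$, we give a function computed by a ReLU network of depth $k+1$, polynomial width and $\Lambda=O(1)$, for which any nontrivial approximation at depth $k$ requires $\Lambda>d^{3/4-\epsilon}$. The lower bound holds for every width and uses no unproven assumption. The inputs lie in the unit ball, the target is $O(1)$-Lipschitz, and the error is a constant. All the regularity conditions of \cite{vardi} hold. To our knowledge, no comparable separation between two constant depths $k'>k\geq3$ was known under these conditions.

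We also prove the hierarchy when each neuron of the shallow network may use its own $1$-Lipschitz activation. The bound is then $\Lambda>d^{1/2-\epsilon}$.

\subsection*{Main Result 2: The Separation Is as Large as Possible}

We show that every $1$-Lipschitz function on the unit ball can be approximated to any fixed accuracy by a wide depth-$3$ network, with $\Lambda=O(d^{3/4})$ for ReLU and $\Lambda=O(d^{1/2})$ for general activations. Thus both exponents above are optimal. Removing a single layer can take a function from constant cost to essentially the cost of the hardest Lipschitz function.

Our separation concerns the norm of a network. The question of separation in size, with no restriction on the spectral norms, remains open and remains subject to the barrier.

\subsection*{Related Work}

\textbf{Depth separation in size.}
\cite{srv} separated depth $2$ from depth $3$ on the unit ball, with constant Lipschitz parameter and accuracy, under an exponential bound on the weights. \cite{telgarsky} separated constant depth from growing depth, and \cite{krishnan} did so for exact computation on Boolean inputs. \cite{safran} separated all adjacent depths exponentially, with unrestricted weights. When his domain is rescaled to the unit ball, the target has an exponential Lipschitz constant, so the deep network has exponential $\Lambda$. Further barriers for regular targets appear in \cite{vrps}.

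\textbf{Depth separation in norm.}
\cite{parkinson} separated depth $2$ from depth $3$ at unbounded width, in terms of the sum of squared weights, for a target whose Lipschitz constant grows with $d$. In fixed dimension, two hidden layers achieve a better approximation rate than one, as a function of a norm budget (\cite{normrates}). \cite{ren} separated a class of constant-depth networks from logarithmic depth on the hypercube. \cite{huang} gave depth lower bounds for spectrally constrained $1$-Lipschitz networks, which grow as the error tends to zero. \cite{nakhleh} showed that for univariate ReLU networks of bounded path norm, depth adds only a constant factor, and observed that many known separations rely on rescaling that compounds across the layers. Our deep network has $\Lambda=O(1)$, so it gains nothing from such rescaling.

\textbf{Techniques.}
We replace the layers one at a time by simpler functions, as in the approximation method of \cite{razborov}. The hard instance combines additive secret sharing with nested pointers, in the spirit of round hierarchies in communication complexity (\cite{nisan}). Smoothing a threshold at a scale set by local derivatives is an idea from pseudorandomness for polynomial threshold functions (\cite{odonnell,kelley}), and \cite{kane} bounded noise sensitivity by restricting to random closed curves. We use a theorem of \cite{bourdaud} and \cite{oswald} on Sobolev spaces, and an identity for Poisson processes (\cite{last}). Our depth-$3$ construction starts from the Fourier features of \cite{rahimi}.

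\medskip
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the results. Section~\ref{sec:ideas} explains the arguments informally, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.}
We write $[n]=\{1,\ldots,n\}$ and $[t]_+=\max\{0,t\}$. The symbol $\norm{\cdot}$ is the Euclidean norm for vectors and the operator norm for linear and multilinear maps. The standard basis vector with index $i$ is $\one_i$, and $\T=\R/\mathbb{Z}$. For a function $F$ on $\R^d$, let $D_\bz F(\bx)=F(\bx+\bz)-F(\bx)$. These difference operators commute. For a tuple $\bz=(\bz_1,\ldots,\bz_q)$ we write $D_\bz=D_{\bz_1}\cdots D_{\bz_q}$.

\textbf{Neural networks.}
A network of depth $k$ computes $N(\bx)=W_kF_{k-1}(\bx)+b_k\in\R$, where
\[
F_0(\bx)=\bx~,\qquad F_l(\bx)=\sigma_l\big(W_lF_{l-1}(\bx)+\bb_l\big)\quad(1\leq l<k)~.
\]
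In a {\em ReLU network}, $\sigma_l$ applies $[\cdot]_+$ to each coordinate. In a {\em general network}, it applies to each coordinate some $1$-Lipschitz function, which may depend on the neuron and on $d$. Biases are unrestricted, and widths are arbitrary finite numbers. The function $N$ is $\Lambda(N)$-Lipschitz.

\textbf{Regular distributions.}
We call a distribution $\mu$ on $\R^d$ {\em regular} if it is supported in the unit ball, has a density, and the conditional density of each coordinate given all the others is at most $d$. Such distributions have an almost-bounded support and an almost-bounded conditional density in the sense of \cite{vardi}.

\section{Results}\label{sec:results}

\subsection{Separation between all adjacent depths}

\begin{theorem}\label{thm:relu}
For every integer $k\geq2$ and $\epsilon\in(0,\frac12)$ there are $C,c>0$ such that, for all sufficiently large $d$, there are a regular distribution $\mu$ on $\R^d$ and a function $f:\R^d\to\R$ with the following properties.
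\begin{enumerate}
\item The function $f$ is computed by a ReLU network of depth $k+1$ and width at most $Cd^{2k}$, whose weight matrices all have spectral norm at most $C$. Moreover, $\norm{\,|f|-1\,}_{L_2(\mu)}\leq d^{-c}$.
\item Every ReLU network $N$ of depth $k$ and any width, with $\Lambda(N)\leq d^{3/4-\epsilon}$, satisfies
\[
\norm{N-f}_{L_2(\mu)}\geq1-d^{-c}~.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:general}
For the same $\mu$ and $f$, every general network $N$ of depth $k$ and any width, with $\Lambda(N)\leq d^{1/2-\epsilon}$, satisfies $\norm{N-f}_{L_2(\mu)}\geq1-d^{-c}$.
\end{theorem}

\begin{remark}[Inputs of norm $\sqrt d$]
Inputs are often normalized to have norm of order $\sqrt d$. After multiplying our inputs by $\sqrt d$, Theorem~\ref{thm:relu} applies to all depth-$k$ ReLU networks with $\Lambda\leq d^{1/4-\epsilon}$. Hence ReLU networks with $O(1)$ spectral norms have a strict depth hierarchy in this normalization as well.
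\end{remark}

\begin{remark}[Dependence on $k$]
The constants grow very quickly with $k$ and $1/\epsilon$. We make no claim about depths that grow with $d$.
\end{remark}

\subsection{Optimality of the exponents}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that for every $d$, every $\epsilon\in(0,1)$ and every $1$-Lipschitz function $f$ on the unit ball of $\R^d$, the function $f$ can be approximated uniformly on the ball, with error $\epsilon$, by
\begin{enumerate}
\item a ReLU network of depth $3$ with $\Lambda\leq Cd^{3/4}/\epsilon^2$, and
\item a general network of depth $3$ with $\Lambda\leq Cd^{1/2}/\epsilon$.
\end{enumerate}
\end{theorem}

The target in Theorem~\ref{thm:relu} is $O(1)$-Lipschitz, as is every function with $\Lambda=O(1)$. Therefore, for $k\geq3$, no choice of target and distribution can improve the exponents $3/4$ and $1/2$.

\section{Proof ideas}\label{sec:ideas}

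\subsection{Separation between all adjacent depths}

A bit $y$ is placed at the root of a tree of height $k$. Each node splits its message into random additive shares, attaches one random address to all of them, and passes them to its children. An encoding of the messages at the leaves is called a {\em record}. The input is a noisy sum of $n\approx d$ records with the same bit $y$, each of norm about $n^{-1/2}$. One hidden layer can add up the shares at every address, and this reveals the addresses of the next level. So $k$ hidden layers recover $y$.

For the lower bound, consider the mixed difference of a function with respect to all the leaves below a node $v$. If it is negligible, we say that the function is {\em blind} to $v$. We show that hidden layer $l$ is close to a function that is blind to the nodes of height $l+1$. The output of a depth-$k$ network is then close to a function that is blind to the root. Since an incomplete record carries no information on $y$, we can flip the bits of the records one by one, almost without changing the expected output.

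The induction rests on secret sharing. If a function is blind to $v$, then the effect of inserting the subtree of $v$ is a signed sum of the effects of inserting incomplete fragments of it. The distribution of such a fragment does not depend on the message of $v$. Hence the children of a node $w$ act on a neuron like independent generic perturbations, although they share an address. Suppose that the activation is smooth at a scale well above a typical perturbation. Then each child contributes a small factor to the mixed difference, and the next layer is blind to $w$.

The main difficulty is that there is no fixed scale at which to smooth. A neuron of a very wide network may be tiny on most inputs and large on a few. We therefore let the scale depend on the neuron and on the input, and define it by a random sample of differences of the neuron itself. It then inherits blindness, and a fresh perturbation rarely exceeds all the sampled ones.

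It remains to bound the error caused by smoothing. For general activations we use the size of a first difference, $\Lambda n^{-1/2}$. For ReLU, errors occur only near the kink, and they are controlled by second differences. Along curves, a ReLU network has almost $3/2$ derivatives in $L_2$. This bounds its second differences by roughly $\Lambda n^{-3/4}$.

\subsection{Optimality of the exponents}

Fourier features at frequency about $\sqrt d$ have the same inner products as square roots of narrow Gaussian densities centered at the input $\bx$. Multiplying such a square root by a positive function $g$ is a bounded linear map, and the norm of the result is close to $g(\bx)$. A second hidden layer computes this norm. Sinusoidal activations produce frequency $B$ at cost $B$, and ReLUs produce the whole band $[B,2B]$ at cost $B^{3/2}$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorems~\ref{thm:relu} and~\ref{thm:general}}

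Throughout, $C$ denotes a constant that depends only on $k$ and $\epsilon$ and may change from line to line, and $d$ is sufficiently large. Let $n$ be a power of two, chosen below, and set
\[
\theta=n^{-\epsilon/100}~,\qquad R_k=\lceil200/\epsilon\rceil+1~,\qquad R_l=8R_{l+1}\ \ (1\leq l<k)~,\qquad r_l=2R_l^2~.
\]

\textbf{Records.}
Fix a tree with leaves at height $0$ and root at height $k$, in which each node of height $l\geq1$ has $r_l$ children. Its size is a constant. Let $\cL$ be the set of leaves and $\cL_v$ the set of leaves below $v$. Let $\cA=\F_2^{\log_2(2n)}$, $\cM_k=\F_2$ and $\cM_{l-1}=\cA\times\cM_l$.

The root receives a {\em label} $y\in\F_2$ as its message. A node $v$ of height $l\geq1$ with message $u_v\in\cM_l$ draws a uniform {\em address} $a_v\in\cA$. Independently, it draws uniform {\em shares} $s_1,\ldots,s_{r_l}\in\cM_l$ subject to $\sum_is_i=u_v$. Its $i$-th child receives the message $(a_v,s_i)$.

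A leaf $\ell$ receives some $(a,s)\in\cA\times\cM_1$. Pad $s$ with zeros and cut it into $J=\lceil k/\epsilon\rceil$ blocks $s^1,\ldots,s^J$ of $\beta=\lceil\epsilon\log_2(2n)\rceil$ bits each. Define
\[
\be_\ell=\eta\sum_{j\in[J]}\one_{(\ell,j,a,s^j)}\in\R^{\cL\times[J]\times\cA\times\F_2^\beta}~,\qquad\eta=(4n|\cL|J)^{-1/2}~,
\]
and $\be_S=\sum_{\ell\in S}\be_\ell$. The vector $\be_\cL$ is a {\em record}, and its norm is $1/(2\sqrt n)$. The number of coordinates is $\Theta(n^{1+\epsilon})$. We take the largest $n$ for which it is at most $d$, and pad with zero coordinates. Then $n\leq d\leq Cn^{1+\epsilon}$. Writing $\Lambda=\Lambda(N)$, the assumptions of the two theorems give
\begin{equation}\label{eq:budget}
\Lambda\leq Cn^{3/4}\theta^{25}\quad\text{(ReLU case)}~,\qquad\Lambda\leq Cn^{1/2}\theta^{25}\quad\text{(general case)}~.
\end{equation}

\begin{lemma}\label{lem:secret}
If $S\subsetneq\cL_v$, then the law of $\be_S$ given $u_v=u$ does not depend on $u$. This also holds if each node draws its address independently from an arbitrary fixed distribution of its own.
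\end{lemma}
\begin{proof}
We use induction on the height. For a leaf, $S$ is empty. Otherwise, choose a child $v'$ with $\cL_{v'}\not\subseteq S$. Given the messages of the children, their subtrees are independent. By induction, the law of $\be_{S\cap\cL_{v'}}$ does not depend on the message of $v'$. The other messages consist of $a_v$ and all shares but one, so their joint law does not depend on $u$.
\end{proof}

Let $\nu$ be the law of $\be_S$, where $S$ is a uniformly random proper subset of $\cL$ and the label is arbitrary. It has finite support. By Lemma~\ref{lem:secret},
\begin{equation}\label{eq:dominate}
\text{for all $v$, $u$ and $S\subsetneq\cL_v$, the law of $\be_S$ given $u_v=u$ is at most $2^{|\cL|}\nu$.}
\end{equation}

\textbf{The distribution.}
Let $Z_y$ be the sum of $n$ records with label $y$. They are generated independently, except that at each node the $n$ addresses are drawn without replacement. The records have disjoint supports, so $\norm{Z_y}=\frac12$.

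Fix a smooth $\varphi:\T\to[-1,1]$ with mean zero that equals $0$ on some arc and $1$ on another. Let
\[
\xi=\sum_{i=1}^M\varphi(t_i)\bz_i~,\qquad M\sim\mathrm{Poisson}(h)~,\quad h=n\theta^2~,
\]
where the $t_i$ are uniform on $\T$, $\bz_i\sim\nu$, and all variables are independent. Then $\E\norm{\xi}^2\leq\theta^2$. Changing one $t_i$ changes $\norm{\xi}$ by at most $n^{-1/2}$. Hence McDiarmid's inequality, applied when $M\leq2h$, gives
\[
\Pr(\norm{\xi}>\tfrac14)\leq e^{-h/3}+e^{-1/(C\theta^2)}\leq n^{-2}~.
\]
Let $\xi'$ be uniform on $[-\frac1d,\frac1d]^d$, and let $X_y=Z_y+\xi+\xi'$ with independent summands. Let $\mu_y$ be the law of $X_y$ conditioned on $\norm{\xi}\leq\frac14$, and let $\mu=\frac12(\mu_0+\mu_1)$. Then $\mu$ is supported in the unit ball. It is a mixture of uniform distributions on cubes of side $2/d$, so its conditional densities are at most $d/2$. Thus $\mu$ is regular.

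\textbf{A norm on functions.}
For a function $F$ from $\R^d$ to a Hilbert space, let
\[
\norm{F}_*=\sup_{\bx\in\R^d}\big(\E\norm{F(\bx+\xi)}^2\big)^{1/2}~.
\]
We allow $F$ to be random, independently of $\xi$, in which case the expectation includes its randomness. Shifting the argument by an independent random vector does not increase $\norm{F}_*$, and neither does averaging. In particular, $\norm{D_\bz F}_*\leq2\norm{F}_*$ for an independent $\bz$. We use two random operators:
\[
\nabla^q=D_{\bz_1}\cdots D_{\bz_q}~,\qquad\Delta_{v,u}=\prod_{\ell\in\cL_v}D_{\be_\ell}~.
\]
Here $\bz_1,\ldots,\bz_q$ are fresh independent samples from $\nu$, and the subtree of $v$ is generated afresh from $u_v=u$, with uniform addresses. The theorems follow from the next two lemmas.

\begin{lemma}\label{lem:deep}
There is a ReLU network $f$ of depth $k+1$ and width at most $Cd^{2k}$, with all spectral norms at most $C$, such that $f(Z_y)=(-1)^y$ for every possible value of $Z_y$.
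\end{lemma}

\begin{lemma}\label{lem:blind}
For every depth-$k$ network $N$ satisfying Eq.~\ref{eq:budget}, there is $G:\R^d\to\R$ such that $\norm{G-N}_*\leq C\theta$ and $\norm{\Delta_{\mathrm{root},y}G}_*\leq C\theta/n$ for both labels $y$.
\end{lemma}

To deduce the theorems, we pass from $X_0$ to $X_1$ by changing the labels of the records one at a time. In one step, condition on $\xi'$ and on all random choices in the other $n-1$ records, and let $\bx$ be the sum of these records and $\xi'$. The addresses of the remaining record are independent, each uniform on $n+1$ of the $2n$ values. So its law is at most $C$ times the law with uniform addresses. We have
\[
\Big(\prod_{\ell\in\cL}D_{\be_\ell}\Big)G(\bx+\xi)=G(\bx+\xi+\be_\cL)+\sum_{S\subsetneq\cL}(-1)^{|\cL\setminus S|}G(\bx+\xi+\be_S)~.
\]
By Lemma~\ref{lem:secret}, the last sum has the same expectation for both labels. By Lemma~\ref{lem:blind}, the expectation of the left side has absolute value at most $C\theta/n$. Thus each step changes $\E G$ by at most $C\theta/n$, and hence $|\E N(X_0)-\E N(X_1)|\leq C\theta$.

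Given $\xi$, the two expectations differ by at most $\Lambda\leq n$. So conditioning on $\norm{\xi}\leq\frac14$ changes their difference by at most $2/n$. For uniform $y$ and $\bx\sim\mu_y$ we obtain
\[
\E\big(N(\bx)-(-1)^y\big)^2\geq1-2\E\big[(-1)^yN(\bx)\big]\geq1-C\theta~.
\]
The function $f$ of Lemma~\ref{lem:deep} is $C$-Lipschitz, so $\E(f(\bx)-(-1)^y)^2\leq C(\theta^2+1/d)$. Since $\theta=d^{-\Omega(1)}$, both theorems follow by the triangle inequality.

\subsubsection{Proof of Lemma~\ref{lem:deep}}

We use a superscript $t\in[n]$ for the $t$-th record. For every node $w$ of height $l\geq1$, we compute
\[
\bv_w=\eta\sum_{t\in[n]}\one_{(a_w^t,u_w^t)}\in\R^{\cA\times\cM_l}
\]
as a linear function of hidden layer $l$. Up to a permutation of coordinates, the previous stage supplies $q\leq C$ vectors
\[
\bu_i=\eta\sum_{t\in[n]}\one_{(a_w^t,o_i^t)}\in\R^{\cA\times\Omega}\qquad\text{with}\qquad u_w^t=\sum_{i\in[q]}\pi_i(o_i^t)~,
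\]
where $\Omega$ is a vector space over $\F_2$ and the maps $\pi_i:\Omega\to\cM_l$ are fixed. Indeed, for $l=1$ the input contains one such vector for each child and block. There $\Omega=\F_2^\beta$, and $\pi_i$ puts the block in its position. For $l\geq2$ we use the vectors $\bv_{v_i}$ of the children, with $o_i=(a_{v_i},s_i)$ and $\pi_i(o_i)=s_i$.

Let $\lambda=(|\cM_l||\Omega|)^{-1/2}$. For $(a,c,c')\in\cA\times\cM_l\times\Omega$ and $i\in[q]$, form the two numbers
\[
\lambda\sum_{o\in\Omega}(-1)^{c\cdot\pi_i(o)+c'\cdot o}\,\bu_i(a,o)~,\qquad\lambda\sum_{o\in\Omega}(-1)^{c'\cdot o}\,\bu_i(a,o)~.
\]
By Parseval's identity, each of the two formulas defines a linear isometry applied to $\bu_i$. If $a=a_w^t$, then all $2q$ numbers are $\pm\lambda\eta$, and the product of their signs is $(-1)^{c\cdot u_w^t}$. If $a$ is not used, they are all zero.

Fix a depth-$2$ ReLU network $g:\R^{2q}\to\R$ that equals the product of its inputs on the finite set $\{\pm1\}^{2q}\cup\{0\}$. Its size and weights depend only on $q$. The function $\lambda\eta\,g(\cdot/(\lambda\eta))$ has the same weights, with rescaled biases. Apply it for each $(a,c,c')$, and call the result $g_{a,c,c'}$. Then
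\[
\bv_w(a,u)=\lambda\sum_{c,c'}(-1)^{c\cdot u}g_{a,c,c'}~,
\]
and this linear map has orthonormal rows. The copies of $g$ act on disjoint coordinates, so their matrices are block diagonal and have norm at most $C$. The layer has at most $C|\cA||\cM_l||\Omega|\leq Cd^{2k}$ neurons.

Finally, we output $\frac1{n\eta}\sum_{a,u}(-1)^u\bv_{\mathrm{root}}(a,u)=(-1)^y$. This functional has norm $2\sqrt n/(n\eta)\leq C$. Merging consecutive affine maps gives a network with $k$ hidden layers, as required. \qed

\subsubsection{Smoothing the activations}

We now prepare for the proof of Lemma~\ref{lem:blind}. We may assume that $\Lambda>0$. Multiply $F_l$ by $\prod_{i>l}\norm{W_i}$. This replaces each activation $\sigma$ by a function $t\mapsto a\sigma(t/a)$ with $a>0$, which preserves both classes of networks. So from now on,
\[
F_0(\bx)=\Lambda\bx~,\qquad\norm{W_1}=\cdots=\norm{W_k}=1~.
\]

For each neuron we define a smoothed activation $\Phi(t,T)$, where $t\in\R$ and $T$ is a vector of any finite dimension, whose norm sets the scale. In the general case, let $\Phi(t,T)=\E\sigma(t+\norm{T}g)$ for a standard Gaussian $g$. In the ReLU case, fix a smooth $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Let $\Phi(t,T)=t\chi(t/\norm{T})$ and $\Phi(t,0)=[t]_+$. In both cases, the derivatives of order $q\geq1$ satisfy
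\begin{equation}\label{eq:phi}
\norm{\Phi^{(q)}(t,T)}\leq C_q\norm{T}^{1-q}\qquad(T\neq0)~,
\end{equation}
where $C_q$ depends only on $q$.

To see this, rescale so that $\norm{T}=1$, and view $\Phi$ as a function of $t$ and $\norm{T}^2$. The derivatives of $T\mapsto\norm{T}^2$ have norm at most $2$ there. In the general case, translate so that $t=0$ and $\sigma(0)=0$, and differentiate the Gaussian density, using $|\sigma(z)|\leq|z|$. In the ReLU case, $\Phi$ is locally linear for $|t|>1$, and the range $|t|\leq1$ is compact. By continuity and the case $q=1$, the function $\Phi$ is $C$-Lipschitz everywhere.

To bound the smoothing error for ReLU we use Sobolev seminorms. For a function $g$ on $\T$ with values in a Hilbert space, let $|g|_\alpha^2=\sum_{j\in\mathbb{Z}}|j|^{2\alpha}\norm{\hat g(j)}^2$. Fix
\[
\alpha=\tfrac32-\tfrac{\epsilon}{100}~,\qquad\alpha'=\tfrac32-\tfrac{\epsilon}{200}~.
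\]

\begin{lemma}\label{lem:curves}
Let $V:\R^d\to\ell_2$ be measurable and locally bounded. Suppose that $|V\circ\gamma|_\alpha\leq L\norm{\gamma''}_{L_2}$ for every smooth $\gamma:\T\to\R^d$. Then $\norm{\nabla^2V}_*\leq CLn^{-3/4}\theta^{-1}$.
\end{lemma}
\begin{proof}
Fix $\bx$, $M$ and $\bz_1,\ldots,\bz_M$, and let $H(t)=V(\bx+\sum_i\varphi(t_i)\bz_i)$ for $t\in\T^M$. For uniform $t\in\T^M$ and $s\in\{\pm1\}^M$, consider the curve $\gamma(w)=\bx+\sum_i\varphi(t_i+ws_i)\bz_i$. Since $\varphi''$ has mean zero, $\E\norm{\gamma''}_{L_2}^2\leq CM/n$. By Parseval's identity and Jensen's inequality,
\[
CL^2\frac Mn\geq\E|V\circ\gamma|_\alpha^2=\sum_{\lambda\in\mathbb{Z}^M}\E|\inner{\lambda,s}|^{2\alpha}\norm{\hat H(\lambda)}^2\geq\sum_\lambda|\supp\lambda|^\alpha\norm{\hat H(\lambda)}^2~.
\]
As $|\supp\lambda|\leq M$, we get $\sum_\lambda|\supp\lambda|^2\norm{\hat H(\lambda)}^2\leq CL^2M^{3-\alpha}/n$.

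For $i\neq j$, take the mixed difference of $H$ under resampling $t_i$ and resampling $t_j$. Its mean square is $4\sum_{\lambda:\lambda_i\lambda_j\neq0}\norm{\hat H(\lambda)}^2$. With a constant probability, independently of the other coordinates, $\varphi$ is $0$ at both old values and $1$ at both new values. The mixed difference then equals $D_{\bz_i}D_{\bz_j}V(\bx+\xi^{ij})$, where $\xi^{ij}$ is $\xi$ without its terms $i$ and $j$. Summing over $i\neq j$ and averaging over all variables,
\[
\E\sum_{i\neq j}\norm{D_{\bz_i}D_{\bz_j}V(\bx+\xi^{ij})}^2\leq CL^2\E M^{3-\alpha}/n\leq CL^2h^{3-\alpha}/n~.
\]
Since $q(q-1)\Pr(M=q)=h^2\Pr(M=q-2)$, the left side equals $h^2\E\norm{\nabla^2V(\bx+\xi)}^2$. Finally, $h^{1-\alpha}/n=n^{-\alpha}\theta^{2-2\alpha}\leq n^{-3/2}\theta^{-2}$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $Q=(Q_j)_j$ be the vector of inputs to the neurons of a hidden layer, as a function of $\bx$, and let $\sigma(Q)$ be the output of this layer. Let $m=\lceil\theta^{-2}\rceil$ and $0<c\leq\theta^{-2}$. For independent $\bz_1,\ldots,\bz_m\sim\nu$, let
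\[
T_j^\circ=(cD_{\bz_i}Q_j)_{i\in[m]}~,\qquad G_j^\circ=\E_{\bz_1,\ldots,\bz_m}\Phi_j(Q_j,T_j^\circ)~.
\]
Then $\norm{\nabla^2Q}_*\leq C\theta^{20}$ and $\norm{G^\circ-\sigma(Q)}_*\leq C\theta$.
\end{lemma}
\begin{proof}
In the general case, $\norm{D_\bz Q(\bx)}\leq\Lambda n^{-1/2}\leq C\theta^{25}$ for all $\bx$ and $\bz\in\supp\nu$. Also, $|\Phi_j(t,T)-\sigma_j(t)|\leq\norm{T}$. Both claims follow.

Consider the ReLU case. By the theorem of \cite{bourdaud} and \cite{oswald}, for $1\leq s<\frac32$ every real $g\in H^s(\R)$ satisfies $\norm{\,|g|\,}_{H^s}\leq C_s\norm{g}_{H^s}$. A nonnegative smooth partition of unity transfers this bound to $\T$. It implies
\begin{equation}\label{eq:bm}
|[g]_+|_{\alpha'}\leq C|g|_{\alpha'}\qquad\text{for }g:\T\to\R~.
\end{equation}
Indeed, the range of $g$ is an interval of length at most $C|g|_{\alpha'}$. If it contains $0$, then $\norm{g}_{H^{\alpha'}}\leq C|g|_{\alpha'}$. Otherwise, $[g]_+$ is $g$ or $0$. Squared seminorms add over the neurons, and the affine maps do not increase them. Hence $|Q\circ\gamma|_{\alpha'}\leq C\Lambda\norm{\gamma''}_{L_2}$ for every smooth $\gamma$. Lemma~\ref{lem:curves} and Eq.~\ref{eq:budget} give $\norm{\nabla^2Q}_*\leq C\theta^{24}$.

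For the second claim, let $A=\theta^{-2}\sqrt m$. We have $|\Phi(t,T)-[t]_+|\leq|t|$, and the difference vanishes unless $|t|<\norm{T}$. A union bound gives, at every point,
\begin{equation}\label{eq:kink}
|G_j^\circ-[Q_j]_+|\leq m|Q_j|\Pr_{\bz\sim\nu}\big(|Q_j|\leq A|D_\bz Q_j|\big)~.
\end{equation}
We detect this event with the tent functions
\[
\psi_\rho(t)=\Big[\frac{|\rho|}{5A}-|t-\rho|\Big]_+~,\qquad\rho\in\Big\{\pm\Big(1+\frac1{10A}\Big)^i:i\in\mathbb{Z}\Big\}~.
\]
Given $t\neq0$, take $\rho$ of the same sign with $|\rho|\leq|t|\leq(1+\frac1{10A})|\rho|$. Then $\psi_\rho(t)\geq|t|/(20A)$, and $\psi_\rho(t')=0$ whenever $|t'-t|\geq|t|/A$. Suppose that the event in Eq.~\ref{eq:kink} holds for both $\bz$ and $\bz'$. Since $\psi_\rho\geq0$, it follows that $D_\bz D_{\bz'}(\psi_\rho\circ Q_j)\geq|Q_j|/(20A)$ for some $\rho$. We square Eq.~\ref{eq:kink}, write the squared probability using independent $\bz,\bz'$, and sum over $j$. This gives
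\begin{equation}\label{eq:detector}
\norm{G^\circ-\sigma(Q)}_*\leq20Am\norm{\nabla^2V}_*~,\qquad\text{where }V=(\psi_\rho\circ Q_j)_{j,\rho}~.
\end{equation}

We claim that $\sum_\rho|\psi_\rho\circ g|_\alpha^2\leq CAa^2$ for every $g:\T\to\R$, where $a=|g|_{\alpha'}$. We may assume $0<a<\infty$. A tent is a combination of three shifted ReLUs with coefficients $1,-2,1$, so $|\psi_\rho\circ g|_{\alpha'}\leq Ca$ by Eq.~\ref{eq:bm}. The range of $g$ has length at most $Ca$. So the values $|\rho|>a$ for which $\psi_\rho\circ g\neq0$ are within a constant factor of each other, and there are at most $CA$ of them. For $|\rho|\leq a$, H\"older's inequality gives
\[
|\psi_\rho\circ g|_\alpha\leq\norm{\psi_\rho\circ g}_{L_2}^{1-\alpha/\alpha'}|\psi_\rho\circ g|_{\alpha'}^{\alpha/\alpha'}\leq Ca\,(|\rho|/a)^{1-\alpha/\alpha'}~.
\]
The squares of these bounds form a geometric series with sum at most $CAa^2$. This proves the claim.

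Summing the claim over the neurons, Lemma~\ref{lem:curves} applies to $V$ with $L=C\sqrt A\Lambda$. So the right side of Eq.~\ref{eq:detector} is at most $CA^{3/2}m\theta^{24}\leq C\theta$.
\end{proof}

\subsubsection{A chain rule for random differences}

Let $\bz_1,\ldots,\bz_r$ be independent random vectors with finite supports. For $B\subseteq[r]$, write $D_B=\prod_{i\in B}D_{\bz_i}$ and $\bx_B=\bx+\sum_{i\in B}\bz_i$.

\begin{lemma}\label{lem:chain}
Let $\Phi$ be a smoothed activation. Let $Y=(p,T)$ be a function on $\R^d$, where $p$ is scalar and $T$ is vector valued, let $\tau=\norm{T}$, and let $\kappa:\R^d\to[0,\infty)$. Let $0<\delta\leq2^{-r-2}$. Suppose that for every $\by\in\R^d$ and every nonempty $B\subseteq[r]$,
\begin{equation}\label{eq:hyp}
\Pr\Big(\norm{D_BY(\by)}>\delta^{|B|}\big(\tau(\by)+\kappa(\by)\big)\Big)\leq C_0\delta^{|B|}~.
\end{equation}
Then for every $\bx$, with a constant $C$ depending only on $r$ and $C_0$,
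\[
\E|D_{[r]}(\Phi\circ Y)(\bx)|^2\leq C\Big(\delta^r\tau(\bx)^2+\sum_{\emptyset\neq U\subseteq[r]}\delta^{r-|U|}\E\norm{D_UY(\bx)}^2+\sum_{S\subseteq[r]}\E\kappa(\bx_S)^2\Big)~.
\]
\end{lemma}
\begin{proof}
Let $M_\emptyset=\tau(\bx)$, and $M_U=\norm{D_UY(\bx)}$ for $U\neq\emptyset$. For disjoint $A,B\subseteq[r]$ with $B\neq\emptyset$, call $B$ {\em heavy over $A$} if the event in Eq.~\ref{eq:hyp} occurs at $\by=\bx_S$ for some $S\subseteq A$. This depends only on $(\bz_i)_{i\in A\cup B}$. Given $(\bz_i)_{i\in A}$, it has probability at most $C\delta^{|B|}$.

Fix an outcome, and let $U$ maximize $M_U$. Since $Y(\bx_S)=\sum_{B\subseteq S}D_BY(\bx)$, both $\tau(\bx_S)$ and $\norm{Y(\bx_S)-Y(\bx)}$ are at most $2^rM_U$ for all $S$. Start with $A=U$. As long as some set is heavy over $A$, add it to $A$. When this stops, let $I=[r]\setminus A$. We claim that
\begin{equation}\label{eq:greedy}
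|D_{[r]}(\Phi\circ Y)(\bx)|\leq C\Big(\delta^{|I|}M_U+\max_S\kappa(\bx_S)\Big)~.
\end{equation}

If $I=\emptyset$, this holds because $\Phi$ is Lipschitz. Otherwise, the left side is at most $\sum_{S\subseteq A}|D_I(\Phi\circ Y)(\bx_S)|$. Fix $\by=\bx_S$ with $S\subseteq A$. Every nonempty $B\subseteq I$ satisfies $\norm{D_BY(\by)}\leq\delta^{|B|}(\tau(\by)+\kappa(\by))$. If $\tau(\by)\leq\kappa(\by)$, the Lipschitz property bounds the term by $C\kappa(\by)$. If $\tau(\by)>\kappa(\by)$, consider the multilinear interpolation
\[
\tilde Y(t)=\sum_{B\subseteq I}\Big(\prod_{i\in B}t_i\Big)D_BY(\by)~,\qquad t\in[0,1]^I~.
\]
It stays within distance $2^{r+1}\delta\tau(\by)\leq\tau(\by)/2$ of $Y(\by)$. Its mixed partial derivatives satisfy $\norm{\partial_B\tilde Y}\leq C\delta^{|B|}\tau(\by)$. By the ordinary chain rule,
\[
D_I(\Phi\circ Y)(\by)=\int_{[0,1]^I}\sum_{\{B_1,\ldots,B_q\}}\Phi^{(q)}(\tilde Y)[\partial_{B_1}\tilde Y,\ldots,\partial_{B_q}\tilde Y]\,dt~,
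\]
where the sum is over the partitions of $I$. By Eq.~\ref{eq:phi}, each summand has absolute value at most $C\delta^{|I|}\tau(\by)$. This proves Eq.~\ref{eq:greedy}.

There are at most $C$ possible histories $(U,B_1,B_2,\ldots)$ of the procedure. Fix one, with final set $A$. Given $(\bz_i)_{i\in U}$, the probability that each $B_j$ is heavy over the union of its predecessors is at most $C\delta^{|A|-|U|}$, by successive conditioning. So this history contributes at most
\[
C\delta^{2(r-|A|)+|A|-|U|}\E M_U^2\leq C\delta^{r-|U|}\E M_U^2
\]
to the mean square of the first term in Eq.~\ref{eq:greedy}. Summing over the histories completes the proof.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:blind}}

We construct Lipschitz maps $G_0,\ldots,G_{k-1}$ such that
\begin{equation}\label{eq:inv}
\norm{G_l-F_l}_*\leq C\theta~,\qquad\norm{\Delta_{v,u}G_l}_*\leq Cn\theta^{R_{l+1}}\quad\text{for all $v$ of height $l+1$ and all $u$.}
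\end{equation}
Since $n\theta^{R_k}\leq\theta/n$, the function $G=W_kG_{k-1}+b_k$ then proves the lemma. We take $G_0=F_0$. This map is linear and $r_1\geq2$, so its mixed differences in Eq.~\ref{eq:inv} vanish.

Suppose that $G_l$ is given, with $l\leq k-2$. Put
\[
R=R_{l+2}~,\qquad r=r_{l+2}=2R^2~,\qquad\delta=\theta^{1/R}~,\qquad m=\lceil\theta^{-2}\rceil~.
\]
Thus $\delta\geq\theta$, $\delta^r=\theta^{2R}$, and $\delta\to0$ as $d\to\infty$. Let $Q=W_{l+1}F_l+\bb_{l+1}$ and $\tilde Q=W_{l+1}G_l+\bb_{l+1}$. Then $\norm{\tilde Q-Q}_*\leq C\theta$.

\textbf{Step 1: Making high-order differences small.}
Let $K=\theta^{-8}$. Let $\zeta$ be the sum of a $\mathrm{Poisson}(K)$ number of independent samples from $\nu$, and let $PF(\bx)=\E_\zeta F(\bx+\zeta)$. The Fock space identity for Poisson processes (\cite{last}, Theorem~1.1), applied to each coordinate, states that whenever the left side is finite,
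\[
\E\norm{F(\bx+\zeta)}^2=\sum_{q\geq0}\frac{K^q}{q!}\E\norm{\nabla^qPF(\bx)}^2~.
\]
Hence $\norm{\nabla^qPF}_*\leq\sqrt{q!}\,\theta^{4q}\norm{F}_*$. Adding the terms of $\zeta$ one at a time also gives $\norm{(I-P)F}_*\leq K\norm{\nabla F}_*$. Both bounds extend to random $F$ by averaging. In particular, Lemma~\ref{lem:smooth} yields $\norm{(I-P)^2Q}_*\leq K^2\norm{\nabla^2Q}_*\leq C\theta^4$.

Define $p=P(2I-P)\tilde Q$. Since $P$ commutes with differences,
\begin{align*}
p-Q&=P(2I-P)(\tilde Q-Q)-(I-P)^2Q~,\\
\nabla^qp&=\nabla^qP(2I-P)(\tilde Q-Q)+\nabla^{q-2}P(2I-P)\nabla^2Q\qquad(q\geq2)~.
\end{align*}
Therefore
\begin{equation}\label{eq:p}
\norm{p-Q}_*\leq C\theta~,\qquad\norm{\nabla(p-Q)}_*\leq C\theta^4~,\qquad\norm{\nabla^qp}_*\leq C\theta^{4q}\quad(2\leq q\leq R+r)~.
\end{equation}
Using $\norm{\nabla Q}_*\leq\Lambda n^{-1/2}$ and Eq.~\ref{eq:inv}, we also have, for all $v$ of height $l+1$ and all $u$,
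\begin{equation}\label{eq:p2}
\norm{\nabla^qp}_*\leq Cn\theta^{4q}\quad(1\leq q\leq R+r)~,\qquad\norm{\Delta_{v,u}p}_*\leq Cn\theta^{8R}~.
\end{equation}

\textbf{Step 2: Defining $G_{l+1}$.}
Let $\omega=(\omega_{q,i})_{q\in[R],i\in[m]}$ be an array of independent samples from $\nu$. For each neuron $j$, let $T_j^0=p_j$ and
\[
T_j^q=\big(D_{\omega_{1,i_1}}\cdots D_{\omega_{q,i_q}}p_j\big)_{(i_1,\ldots,i_q)\in[m]^q}\qquad(q\in[R])~.
\]
Define
\[
T_j=(\delta^{-2q}T_j^q)_{q\in[R]}~,\qquad\tau_j=\norm{T_j}~,\qquad Y_j=(p_j,T_j)~,\qquad G_{l+1,j}=\E_\omega\Phi_j(Y_j)~.
\]
Omitting the index $j$ means concatenating over all neurons. Note that $\delta^{-2q}m^{q/2}\leq C\theta^{-3q}$.

Let $T_j^\circ$ be as in Lemma~\ref{lem:smooth}, with $c=\delta^{-2}$ and $\bz_i=\omega_{1,i}$, and let $Y_j^\circ=(Q_j,T_j^\circ,0,\ldots,0)$. By Eq.~\ref{eq:p},
\[
\norm{Y-Y^\circ}_*\leq C\Big(\theta+\theta^{-3}\theta^4+\sum_{q=2}^R\theta^{-3q}\theta^{4q}\Big)\leq C\theta~.
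\]
Since the $\Phi_j$ are $C$-Lipschitz, Lemma~\ref{lem:smooth} gives $\norm{G_{l+1}-F_{l+1}}_*\leq C\theta$. It remains to prove the second part of Eq.~\ref{eq:inv}.

\textbf{Step 3: Fresh differences rarely exceed the scale.}
We construct functions $\kappa'_j\geq0$, depending on $\omega$, with $\norm{\kappa'}_*\leq Cn\theta^R$, such that for all $\omega$, $j$, $\by$ and $t\in[r]$,
\begin{equation}\label{eq:self}
\Pr_{\bz\sim\nu^t}\Big(\norm{D_\bz Y_j(\by)}>\delta^{2t}\big(R\tau_j(\by)+\kappa'_j(\by)\big)\Big)\leq(R+1)\delta^t~.
\end{equation}
Fix $j$ and $\by$. For $0\leq q\leq R$ and $t\in[r]$, let $g_{q,t}$ be the least $g\geq0$ with $\Pr_{\bz\sim\nu^t}(\norm{D_\bz T_j^q(\by)}>g)\leq\delta^t$. It depends only on the first $q$ rows of $\omega$. By minimality,
\begin{equation}\label{eq:quantile}
\Pr_{\bz\sim\nu^t}\big(\norm{D_\bz T_j^q(\by)}\geq g_{q,t}\big)\geq\delta^t~,\qquad\text{and so}\qquad\E_\omega g_{q,t}^2\leq\delta^{-t}m^q\E|\nabla^{q+t}p_j(\by)|^2~.
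\end{equation}
Call the pair $(q,t)$ {\em covered} if $q+t\leq R$ and $g_{q,t}\leq\norm{T_j^{q+t}(\by)}$. Let $\kappa'_j(\by)$ be the sum of $\delta^{-2(q+t)}g_{q,t}$ over the uncovered pairs. Except with probability $(R+1)\delta^t$ over $\bz$, we have
\[
\norm{D_\bz Y_j(\by)}\leq\sum_{q=0}^R\delta^{-2q}g_{q,t}\leq\delta^{2t}\big(R\tau_j(\by)+\kappa'_j(\by)\big)~,
\]
which is Eq.~\ref{eq:self}.

To bound $\kappa'$, suppose that $q+t\leq R$. For each $i\in[m]$, the vector $T_j^{q+t}(\by)$ contains $D_\bz T_j^q(\by)$ as a subvector, with $\bz=(\omega_{q+1,i},\ldots,\omega_{q+t,i})$. Given the first $q$ rows, these $m$ tuples are independent samples from $\nu^t$. By Eq.~\ref{eq:quantile}, the conditional probability that $(q,t)$ is uncovered is at most $(1-\delta^t)^m\leq(1-\theta)^m\leq e^{-1/\theta}$. We now sum the second moments over $j$, take $\by=\bx+\xi$, and use Eq.~\ref{eq:p2}. Since $\delta^{-2(q+t)}\delta^{-t/2}m^{q/2}\leq C\theta^{-3(q+t)}$, we get
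\[
\norm{\kappa'}_*\leq Cn\Big(\sum_{q+t>R}\theta^{q+t}+e^{-1/(2\theta)}\Big)\leq Cn\theta^R~.
\]

\textbf{Step 4: Passing to the next height.}
Let $w$ be a node of height $l+2$, with children $v_1,\ldots,v_r$. It suffices to prove the bound on $\Delta_{w,u}G_{l+1}$ conditioned on arbitrary messages of the children. Their subtrees are then independent, and $\Delta_{w,u}=\Delta_1\cdots\Delta_r$, where
\begin{equation}\label{eq:expand}
\Delta_i=\prod_{\ell\in\cL_{v_i}}D_{\be_\ell}=\sum_{S\subseteq\cL_{v_i}}(-1)^{|\cL_{v_i}\setminus S|}D_{\be_S}~.
\end{equation}
So it is enough to fix sets $S_i\subseteq\cL_{v_i}$, let $\bz_i=\be_{S_i}$, and show that $\norm{D_{[r]}G_{l+1}}_*\leq Cn\theta^R$. We will do this with Lemma~\ref{lem:chain}.

Whenever $S_i=\cL_{v_i}$, Eq.~\ref{eq:expand} expresses $D_{\bz_i}$ as $\Delta_i$ plus a signed sum of operators $D_{\be_S}$ with $S\subsetneq\cL_{v_i}$. Multiplying out, for every nonempty $B\subseteq[r]$ we obtain
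\begin{equation}\label{eq:split}
D_B=\sum_{\bz'}\pm D_{\bz'}+\Gamma_B~.
\end{equation}
The sum has at most $C$ terms. Each $\bz'$ is a tuple $(\be_{S'_i})_{i\in B}$ with all $S'_i\subsetneq\cL_{v_i}$, so by independence and Eq.~\ref{eq:dominate} its law is at most $C\nu^{|B|}$. The remainder $\Gamma_B$ is a signed sum of at most $C$ operators. Each is a product of some $\Delta_i$ with differences that depend only on the other subtrees. These differences, and those that define $Y$, are independent of $\Delta_i$. Hence Eq.~\ref{eq:p2} gives
\[
\norm{\Gamma_BY}_*\leq C\theta^{-3R}\cdot n\theta^{8R}=Cn\theta^{5R}~.
\]

Let $\kappa''_j(\by)=\delta^{-2r}\big(\sum_B\E\norm{\Gamma_BY_j(\by)}^2\big)^{1/2}$, where the expectation is over the subtrees only. Since $\delta^{-2r}=\theta^{-4R}$, we have $\norm{\kappa''}_*\leq Cn\theta^R$. By Markov's inequality, $\norm{\Gamma_BY_j(\by)}\leq\delta^r\kappa''_j(\by)$ except with probability $\delta^{2r}$. Put $\kappa_j=\kappa'_j+\kappa''_j$. By Eq.~\ref{eq:self} and~\ref{eq:split}, for all $\omega$, $j$ and $\by$, except with probability $C\delta^{|B|}$,
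\[
\norm{D_BY_j(\by)}\leq C\delta^{2|B|}\big(\tau_j(\by)+\kappa'_j(\by)\big)+\delta^r\kappa''_j(\by)\leq\delta^{|B|}\big(\tau_j(\by)+\kappa_j(\by)\big)~.
\]
The last inequality uses $C\delta\leq1$. This verifies Eq.~\ref{eq:hyp}.

By Eq.~\ref{eq:p2} and~\ref{eq:split}, we also have $\norm{\tau}_*\leq Cn$ and, for $U\neq\emptyset$,
\[
\norm{D_UY}_*\leq C\norm{\nabla^{|U|}Y}_*+Cn\theta^{5R}\leq Cn\delta^{|U|}~.
\]
Apply Lemma~\ref{lem:chain} to each neuron at the point $\bx+\xi$, sum over the neurons, and average over $\omega$ and $\xi$. With Jensen's inequality, this gives
\[
\norm{D_{[r]}G_{l+1}}_*^2\leq C\Big(\delta^r\norm{\tau}_*^2+\sum_{U\neq\emptyset}\delta^{r-|U|}\norm{D_UY}_*^2+\norm{\kappa}_*^2\Big)\leq Cn^2\theta^{2R}~.
\]
This establishes Eq.~\ref{eq:inv} for $l+1$. No constant depends on the widths of the layers. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Here $C$ is a universal constant, and it suffices to achieve error $C\epsilon$. Extend $f$ to $\R^d$ by composing it with the projection onto the ball. Let $g=f-f(0)+2$, which is $1$-Lipschitz with values in $[1,3]$. It is enough to approximate $g$.

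Let $B=\sqrt d/\epsilon$. Let $t$ be uniform on $[B,2B]$ and let $\bw\sim\mathcal{N}(0,I_d)$ be independent of $t$. Let $\mathcal{H}$ be the space of square-integrable complex functions of $(t,\bw)$, viewed as a real Hilbert space, and define $\Psi(\bx)=e^{\mathrm{i}t\inner{\bw,\bx}}\in\mathcal{H}$. Let $\Psi'(\bx)$ be the function of $(t,\by)$ given by the square root of the density of $\mathcal{N}(\bx,I_d/(4t^2))$ at $\by$. With Lebesgue measure on $\by$, Gaussian integration gives
\[
\inner{\Psi(\bx),\Psi(\bx')}=\E_te^{-t^2\norm{\bx-\bx'}^2/2}=\inner{\Psi'(\bx),\Psi'(\bx')}~.
\]
So there is a linear map of norm $1$ on $\mathcal{H}$ that sends each $\Psi(\bx)$ to $\Psi'(\bx)$. Let $A$ be this map followed by multiplication by $g(\by)$. Then $\norm{A}\leq3$ and $\norm{A\Psi(\bx)}^2=\E g(\bx+\bw/(2t))^2$. Hence
\begin{equation}\label{eq:measure}
\big|\,\norm{A\Psi(\bx)}-g(\bx)\,\big|\leq\sqrt d/(2B)\leq\epsilon~.
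\end{equation}

\textbf{The second hidden layer.}
Suppose that we have a first hidden layer $F_1$ and an affine map $V$ into $\mathcal{H}$, with linear part $V_0$, such that $\norm{V(F_1(\bx))-\Psi(\bx)}\leq C\epsilon$ on the ball. The vectors $\bv=AV(F_1(\bx))$ lie in a finite-dimensional space. If $\bu$ is a standard Gaussian in this space, then $\norm{\bv}=\sqrt{2\pi}\E[\inner{\bu,\bv}]_+$. Approximate $\bu$ within $\epsilon$ in $L_2$ by a random vector that takes finitely many values $\bu_i$, with probabilities $p_i$. Then
\[
\sum_i\sqrt{2\pi p_i}\,\big[\sqrt{p_i}\inner{\bu_i,\bv}\big]_+
\]
is within $C\epsilon$ of $\norm{\bv}$. By Eq.~\ref{eq:measure}, it is within $C\epsilon$ of $g(\bx)$. The matrix with rows $\sqrt{p_i}\bu_i$ has norm at most $2$, and the output weights have norm $\sqrt{2\pi}$. We obtain a depth-$3$ network with $\Lambda\leq C\norm{V_0}\norm{W_1}$.

\textbf{The first hidden layer, general case.}
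Approximate $t\bw$ within $\epsilon$ in $L_2$ by a function of $(t,\bw)$ that takes finitely many values $\bz_i$, with probabilities $q_i>0$. Use the neurons $\sqrt{q_i}\cos\inner{\bz_i,\bx}$ and $\sqrt{q_i}\sin\inner{\bz_i,\bx}$. They are $1$-Lipschitz functions of $\sqrt{q_i}\inner{\bz_i,\bx}$, so $\norm{W_1}\leq CB$. A linear isometry $V$ maps them to the function that equals $e^{\mathrm{i}\inner{\bz_i,\bx}}$ on the $i$-th cell. This function is within $\epsilon$ of $\Psi(\bx)$. Thus $\Lambda\leq C\sqrt d/\epsilon$.

\textbf{The first hidden layer, ReLU case.}
Approximate $\bw$ within $\epsilon/B$ in $L_2$ by a function $\hat\bw$ of $\bw$ that takes finitely many values $\bw_i$, with probabilities $q_i>0$. Let $s=\inner{\hat\bw,\bx}$, let $L=1/\epsilon$, and let $\bar s$ be $s$ clipped to $[-L,L]$. Since $\E s^2\leq4$, we have $\Pr(s\neq\bar s)\leq4\epsilon^2$. So $e^{\mathrm{i}t\bar s}$ is within $C\epsilon$ of $\Psi(\bx)$ in $\mathcal{H}$. For every real $s$,
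\[
e^{\mathrm{i}t\bar s}=e^{-\mathrm{i}tL}+\mathrm{i}te^{-\mathrm{i}tL}[s+L]_+-\mathrm{i}te^{\mathrm{i}tL}[s-L]_+-t^2\int_{-L}^Le^{\mathrm{i}tb}[s-b]_+\,db~,
\]
because both sides agree for $s\leq-L$ and have the same distributional second derivative in $s$. The right side is an affine function of
\[
\big([s+L]_+,\ [s-L]_+,\ b\mapsto[s-b]_+\big)\in\R^2\oplus L_2[-L,L]~.
\]
By Plancherel's theorem, its linear part has norm at most $4B+4B^2\sqrt{2\pi/B}\leq CB^{3/2}$, as a map into $L_2$ of the uniform distribution on $[B,2B]$.

Partition $[-L,L]$ into intervals of length $\lambda$, and in $[s-b]_+$ replace $b$ by the left endpoint of its interval. For small enough $\lambda$, this adds error at most $\epsilon$, uniformly in $s$. Now use the neurons
\[
\sqrt{q_i}\,[\inner{\bw_i,\bx}\pm L]_+\qquad\text{and}\qquad\sqrt{q_i\lambda}\,[\inner{\bw_i,\bx}-b]_+~,
\]
for all $i$ and all left endpoints $b$. Applying the affine function on each cell of $\hat\bw$ gives the required $V$, with $\norm{V_0}\leq CB^{3/2}$. Also, $\norm{W_1}\leq2\sqrt{2+2L}$. Hence $\Lambda\leq CB^{3/2}\epsilon^{-1/2}=Cd^{3/4}/\epsilon^2$. \qed

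\end{document}
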